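\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tN}{\widetilde{\mathsf{N}}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\qr}{\mathrm{re}}
\newcommand{\qt}{\mathrm{tr}}
\newcommand{\qs}{\mathrm{si}}
\newcommand{\qe}{\mathrm{ex}}
\newcommand{\Op}{\mathcal{O}_{\PP}}
\newcommand{\op}{o_{\PP}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Step-Size Thresholds for Diffusions Partially Observed via High-Intensity Marked Point Processes}}
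\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a diffusion that is observed through a marked point process with of the order of $n$ events per unit time. Following Alvarez, Jasra and Ruzayqat, the diffusion is replaced by a linearly interpolated Euler scheme, whose grid, of mesh $\Delta$, ignores the event times. We ask how small $\Delta$ must be as $n\to\infty$. If the integrated intensity is computed by the usual rectangle rule, we prove that the threshold for the filter to be accurate in total variation is $\Delta\asymp n^{-3/4}$ and that the threshold for the likelihood is $\Delta\asymp n^{-1}$, and we find the limiting error at both. With Simpson's rule the thresholds become $n^{-1/2}$ and $n^{-2/3}$, and these are sharp as well. In particular, when $n^{-2/3}\ll\Delta\ll n^{-1/2}$ the data reject the discretized model with probability tending to one, and yet its filter is asymptotically exact. The results hold in any dimension, for nonlinear models with bounded Lipschitz coefficients and elliptic multiplicative noise.\\
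\noindent\textbf{MSC classes}: 60G35, 60G55, 62M20, 65C30, 62B15
\end{abstract}

\section{Introduction}

A diffusion that drives both the times and the marks of a point process is a standard model for event data; see \cite{ajr,fearn,gon,jin}. In some applications, such as tracking a molecule from the photons that it emits \cite{jin}, the events are numerous and each carries little information. The filter and the likelihood are intractable, and outside of special classes of diffusions they are computed after a time-discretization.

There are two ways to place the grid. In \cite{jin} every event time is a grid point, so that there are at least as many latent variables as events. Alvarez, Jasra and Ruzayqat \cite{ajr}, who construct multilevel and unbiased particle filters, use instead a dyadic grid of mesh $\Delta_l=2^{-l}$ and obtain the state at an event time by linear interpolation. In their scheme many events can share one step. This raises the question that we answer here: \emph{how many events can one step carry before the filter, or the likelihood, is wrong?}

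The error bounds that we know of do not settle this. The bias is stated to be $\mathcal{O}(\Delta_l)$ in \cite[Proposition 2.1]{ajr}, but for a fixed data set, and the constant obtained by bounding the weights from above and below is exponential in the number of events. The results of \cite{simpson,waage} on discretized log-Gaussian Cox processes are also for fixed data. The recent total variation bounds of \cite{dmg} for Euler filters are uniform in time, for a fixed observation model and with several steps per observation. A growing sample size is considered in \cite{sanz}, for finite element Gaussian priors and with the weaker aim of preserving the posterior contraction rate. The criterion there is that the mean square error of the approximation be $\mathcal{O}(1/n)$, which for a diffusion means $\Delta_l=\mathcal{O}(1/n)$. Asymptotic equivalence with an Euler scheme is proved in \cite{gcl,kmw} for diffusions that are observed directly. Finally, the time scale $n^{-1/2}$ is familiar from volatility estimation under noise \cite{reiss} and from the work of Picard \cite{picard} on Kalman-type approximations of the exact filter under small white noise. Our Gaussian limit for the exact filter is a point process counterpart of the latter. The main difficulty for us is to control the \emph{discretized} filter when its model is asymptotically singular to the law of the data.

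We multiply the intensity by $n$ and let $n\to\infty$ on a fixed time interval. The answer depends on the quadrature rule that is used for the integrated intensity, and is given in Table \ref{tab}. More precisely, we obtain the following.
\begin{itemize}
\item With the trapezoidal or Simpson's rule, the discretized filter is asymptotically exact in total variation when $\Delta_l=o(n^{-1/2})$, so that a step may carry $o(\sqrt n)$ events. The $o$ cannot be replaced by $\mathcal{O}$.
\item With the rectangle rule of \cite{ajr}, the filter breaks down at $\Delta_l\asymp n^{-3/4}$, and we give the limit of its total variation error.
\item With Simpson's rule, the relative error of the likelihood obeys a non-asymptotic bound that vanishes when $\Delta_l=o(n^{-2/3})$, and this exponent is sharp. The bound carries over to Bayesian inference on static parameters, including those of the diffusion coefficient. The other two rules break down at $\Delta_l\asymp n^{-1}$.
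\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
Rule for the integrated intensity & Filter & Likelihood\\ \hline
Rectangle (as in \cite{ajr}) & $n^{-3/4}$ & $n^{-1}$\\
Trapezoidal & $n^{-1/2}$ & $n^{-1}$\\
Simpson, or exact & $n^{-1/2}$ & $n^{-2/3}$
\end{tabular}
\caption{Thresholds for a non-constant intensity. The error vanishes if $\Delta_l$ is of smaller order than the entry, and does not vanish if $\Delta_l$ is asymptotic to a small positive multiple of it.}
\label{tab}
\end{table}

Section \ref{sec:model} sets out the model and its discretizations. The results are stated in Section \ref{sec:math} and specialized to Gaussian marks in Section \ref{sec:ex}. The appendix contains the proofs.

\section{Modeling and Discretization}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $^*$ for transposition, $|v|_A^2=v^*Av$ and $\varrho(x,z)=|x-z|\wedge1$. For measures, $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu-\nu\|_\tv=\sup_A|\mu(A)-\nu(A)|$. The Gaussian law on $\R^d$ is $\mathcal{N}_d(m,\Sigma)$ and $\Phi$ is the standard normal distribution function. Gradients are taken in the state variable. The symbols $\PP,\E$ refer to the true signal and the data that it generates. The symbols $\bP,\bE$ refer to an auxiliary path, driven by an independent Brownian motion $W'$, with the true signal and the data held fixed.

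\subsection{Model}

Fix $T\in\mathbb{N}$. The signal solves
\begin{equation}\label{eq:diff}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_*\in\R^d .
\end{equation}
Let $\lambda:\R^d\to[\underline c,\overline c]\subset(0,\infty)$, let $g(x,\cdot)$ be a probability density on $\mathsf{Y}\subseteq\R^{d_y}$ and put
$$
\kappa(x,y)=\lambda(x)g(x,y),\qquad \ell=\log\kappa,\qquad J(x)=\int\nabla\ell(x,y)\nabla\ell(x,y)^*\kappa(x,y)dy .
$$
Given $X$, the event times and marks $(s_k,y_k)$ form a Poisson random measure $\mathsf{N}$ on $(0,T]\times\mathsf{Y}$ with intensity $n\kappa(X_s,y)\,ds\,dy$, where $n\geq1$. This is the model of \cite{ajr} with intensity function $n\lambda$. If $X'$ is an auxiliary copy of $X$ and
$$
\gamma_T(\varphi)=\bE\Big[\varphi(X'_T)\Big(\prod_{s_k\leq T}\kappa(X'_{s_k},y_k)\Big)\exp\Big\{-n\int_0^T\lambda(X'_s)ds\Big\}\Big],
$$
then $\gamma_T(1)$ is the likelihood and $\pi_T=\gamma_T/\gamma_T(1)$ is the filter. We use three assumptions.
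\begin{itemize}
\item[(\textbf{D1})] The functions $b$ and $\sigma$ are bounded and Lipschitz, $\sigma$ is $d\times d$, and $a=\sigma\sigma^*$ is uniformly elliptic.
\item[(\textbf{D2})] The function $\lambda$ has bounded continuous derivatives up to order four. For each $y$, $g(\cdot,y)$ is positive, bounded and $C^3$. There is a $C<+\infty$ such that
\begin{align}
\int|\nabla^j\ell(z,y)|^4\kappa(x,y)dy&\leq C(1+|z-x|)^4, &&j\in\{1,2,3\},\quad x,z\in\R^d,\label{eq:d2a}\\
\int|\nabla^j\kappa(z,y)|^2\kappa(x,y)^{-1}dy&\leq C, &&j\in\{1,2\},\quad |z-x|\leq1.\label{eq:d2b}
\end{align}
\item[(\textbf{D3})] There is a $c>0$ such that $\int|\kappa(x,y)-\kappa(z,y)|dy\geq c\varrho(x,z)$ for all $x,z\in\R^d$.
\end{itemize}
Assumption (D1) is that of \cite{ajr}. Assumption (D2) asks for more smoothness than is used there, but no lower bound on $g$, and (D3) says that the events identify the state. Both hold for Gaussian marks; see Section \ref{sec:ex}.

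\subsection{Discretization}

Write $\Delta=\Delta_l=2^{-l}$. Let $Z_0=x_*$,
$$
Z_{(k+1)\Delta}=Z_{k\Delta}+b(Z_{k\Delta})\Delta+\sigma(Z_{k\Delta})[W'_{(k+1)\Delta}-W'_{k\Delta}],
$$
and extend $Z$ linearly between grid points. On a step from $z$ to $z'$, the rectangle, trapezoidal, Simpson and exact rules assign to $\int\lambda(Z_s)ds$ the respective values
$$
\Delta\lambda(z),\quad \tfrac{\Delta}{2}\{\lambda(z)+\lambda(z')\},\quad
\tfrac{\Delta}{6}\{\lambda(z)+4\lambda(\tfrac{z+z'}{2})+\lambda(z')\},\quad
\Delta\int_0^1\lambda(z+r(z'-z))dr .
$$
We label them $q=\qr,\qt,\qs,\qe$ and write $Q^q_{s,t}$ for the sum of these values over the steps in $[s,t]$. For a grid time $t$, set
$$
\gamma_t^{l,q}(\varphi)=\bE\Big[\varphi(Z_t)\Big(\prod_{s_k\leq t}\kappa(Z_{s_k},y_k)\Big)\exp\{-nQ^q_{0,t}\}\Big],
\qquad \pi_t^{l,q}=\gamma_t^{l,q}/\gamma_t^{l,q}(1).
$$
The discretized filter of \cite[Section 2.3]{ajr} is $\pi_t^{l,\qr}$. In the particle filters of that paper, a change of rule alters only the potential functions.

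\section{Mathematical Analysis}\label{sec:math}

Limits are taken as $n\to\infty$ with $l=l(n)\to\infty$, along any sequence of values of $n$. The constant $\delta_0\in(0,1]$ is fixed in Lemma \ref{lem:quad}. It depends only on $d$ and on the bounds for $b$, $\sigma$ and the derivatives of $\lambda$.

\subsection{Filtering}

Let $P(x)$ be the positive definite solution of $P(x)J(x)P(x)=a(x)$. Put $\tN(ds,dy)=\mathsf{N}(ds,dy)-n\kappa(X_s,y)ds\,dy$ and $S_t=\int_{(0,t]\times\mathsf{Y}}\nabla\ell(X_s,y)\tN(ds,dy)$. With $P=P(X_T)$ and $J=J(X_T)$, define
\begin{equation}\label{eq:centre}
\widehat X_T=X_T+\int_0^Te^{-\sqrt n(T-s)PJ}P\big\{\sqrt nJ(X_s-X_T)ds+n^{-1/2}dS_s\big\},\qquad
\pi_T^{\mathrm G}=\mathcal{N}_d(\widehat X_T,n^{-1/2}P).
\end{equation}

\begin{theorem}\label{thm:filter}
Assume (D1-3). Then $\|\pi_T-\pi_T^{\mathrm G}\|_\tv\to0$ in probability. Moreover, let $q\in\{\qt,\qs,\qe\}$ and $n\Delta_l^2\leq\delta_0$. Then
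$$
\|\pi_T^{l,q}-\pi_T\|_\tv\to0\ \text{ in probability}\quad\text{if and only if}\quad n\Delta_l^2\to0 .
$$
\end{theorem}

\begin{theorem}\label{thm:rect}
Assume (D1-3), $n\Delta_l^2\to0$ and $n^{3/4}\Delta_l\to\alpha\in[0,\infty]$. If $\alpha<\infty$ then, in probability,
$$
\|\pi_T^{l,\qr}-\pi_T\|_\tv\to2\Phi\Big(\frac{\alpha}{4}\,|\nabla\lambda(X_T)|_{P(X_T)}\Big)-1 .
$$
If $\alpha=\infty$, the distance tends to one in probability on the event $\{\nabla\lambda(X_T)\neq0\}$.
\end{theorem}

The loss in Theorem \ref{thm:rect} is an end effect. As $Q^\qr_{0,T}=Q^\qt_{0,T}-\frac{\Delta}{2}\{\lambda(Z_T)-\lambda(x_*)\}$, we have
\begin{equation}\label{eq:tilt}
\pi_T^{l,\qr}(dz)\propto\exp\{n\Delta_l\lambda(z)/2\}\,\pi_T^{l,\qt}(dz).
\end{equation}
The filter has width $n^{-1/4}$, so the tilt is felt once $n\Delta_l\cdot n^{-1/4}$ is of order one. By \eqref{eq:tilt}, one extra weight $\exp\{-n\Delta_l\lambda/2\}$, applied when the filter is reported, moves the threshold from $n^{-3/4}$ to $n^{-1/2}$. If right end-points are used in the rectangle rule, the tilt changes sign and Theorem \ref{thm:rect} is unchanged.

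\subsection{Likelihood and Parameter Estimation}

Set $\mathcal{R}^{l,q}=\gamma_T^{l,q}(1)/\gamma_T(1)$ and, for a continuous path $x$,
$$
F^\qt(x)=-\frac1{12}\int_0^T\mathrm{Tr}(a\nabla^2\lambda)(x_s)ds,\qquad
F^\qr(x)=F^\qt(x)+\frac{\lambda(x_T)-\lambda(x_0)}{2}.
$$

\begin{theorem}\label{thm:lik}
Assume (D1-3).
\begin{enumerate}
\item There exists a $C<+\infty$ such that for $q\in\{\qs,\qe\}$ and any $(n,l)$ with $n\Delta_l^2\leq\delta_0$
\begin{equation}\label{eq:likbd}
\E|\mathcal{R}^{l,q}-1|\leq C\big(n\Delta_l^{3/2}+n^{1/4}\Delta_l^{1/2}\big).
\end{equation}
\item Let $q=\qe$, or let $q=\qs$ and $n\Delta_l^2\to0$. Then $\mathcal{R}^{l,q}\to1$ in probability if and only if $n^2\Delta_l^3\to0$. If $n^2\Delta_l^3\to\infty$, then $\mathcal{R}^{l,q}\to0$ in probability.
\item Let $q\in\{\qr,\qt\}$ and $n\Delta_l\to\alpha\in[0,\infty)$. Then $\mathcal{R}^{l,q}\to\exp\{\alpha F^q(X)\}$ in $\mathbb{L}_1$.
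\end{enumerate}
\end{theorem}

Let $\mathbb{Q}$ be the law of the data, and $\mathbb{Q}^l$ their law when $X$ is replaced by $Z$. Then $\mathcal{R}^{l,\qe}=d\mathbb{Q}^l/d\mathbb{Q}$. Hence for $n^{-2/3}\ll\Delta_l\ll n^{-1/2}$ the two models are asymptotically singular, although their filters agree by Theorem \ref{thm:filter}.

\begin{cor}
Let $b,\sigma,\lambda,g$ depend on a parameter $\theta$ with prior $\Pi_0$, and let (D1-3) hold uniformly in $\theta$. Let $\Pi$ and $\Pi^l$ be the posteriors based on the likelihoods $\gamma_{T,\theta}(1)$ and $\gamma^{l,\qs}_{T,\theta}(1)$. If $n\Delta_l^2\leq\delta_0$, then the mean of $\|\Pi^l-\Pi\|_\tv$ under the exact prior predictive law is at most the right side of \eqref{eq:likbd}.
\end{cor}

\begin{proof}
The distance is at most $\int|\gamma^{l,\qs}_{T,\theta}(1)-\gamma_{T,\theta}(1)|\Pi_0(d\theta)/\int\gamma_{T,\theta}(1)\Pi_0(d\theta)$, which has mean $\int\E_\theta|\mathcal{R}_\theta^{l,\qs}-1|\Pi_0(d\theta)$. The constant in \eqref{eq:likbd} depends only on $T$, $d$ and the bounds in the assumptions.
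\end{proof}

\begin{rem}
If $\lambda$ is constant, the four rules coincide. Otherwise, for $\alpha>0$, the limiting errors in Theorems \ref{thm:rect} and \ref{thm:lik}(3) are non-zero with positive probability. Indeed, the law of $X$ has full support among continuous paths from $x_*$. This settles Theorem \ref{thm:rect} and, by altering a path just before time $T$, the case of $F^\qr$. If $F^\qt(X)=0$ almost surely, then $\mathrm{Tr}(a\nabla^2\lambda)\equiv0$, and the bounded function $\lambda$ is constant by the Krylov--Safonov Harnack inequality.
\end{rem}

\begin{rem}
We make no claim about the filter when $n\Delta_l^2>\delta_0$, and the constants may depend on $T$. The thresholds concern the number of Euler steps, that is, the dimension of the latent path. A direct evaluation of the weight of a path still visits every event.
\end{rem}

\section{An Example}\label{sec:ex}

Let $g(x,\cdot)$ be the $\mathcal{N}_d(x,\Sigma)$ density, as in the simulations of \cite{ajr}, and let $\lambda$ be as in (D2). (This excludes the intensity proportional to $|x|$ in those simulations, as does the theory in \cite{ajr}.) Then $\nabla\ell(z,y)=\nabla\log\lambda(z)+\Sigma^{-1}(y-z)$, and \eqref{eq:d2a}-\eqref{eq:d2b} follow by Gaussian integration. The integral in (D3) is at least $|\lambda(x)-\lambda(z)|$, and also at least $\underline c\int|g(x,y)-g(z,y)|dy-|\lambda(x)-\lambda(z)|$. Averaging the two bounds gives (D3).

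For $d=1$ we have $J=\lambda/\Sigma+(\lambda')^2/\lambda$ and $P=|\sigma|/\sqrt J$. To give a sense of scale, for $n=2^{12}$ the thresholds $n^{-1/2}$, $n^{-2/3}$, $n^{-3/4}$ and $n^{-1}$ are the levels $l=6$, $8$, $9$ and $12$. Level $7$ corresponds to $\alpha=4$ in Theorem \ref{thm:rect}. At a state with $\lambda=\lambda'=\sigma=\Sigma=1$, the limiting error for this $\alpha$ is $2\Phi(2^{-1/4})-1\approx0.60$. This is a value of the limit formula and not the outcome of a simulation.

\appendix

\section{Mathematical Proofs}

The central step is Proposition \ref{prop:conc}, which locates the discretized filter at the scale $n^{-1/4}$ without comparing $\mathbb{Q}^l$ to $\mathbb{Q}$. Theorems \ref{thm:filter} and \ref{thm:rect} then follow from an expansion on a time window of order $n^{-1/2}$. The proof of Theorem \ref{thm:lik} uses only Section \ref{app:not} and Lemma \ref{lem:quad}.

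\subsection{Notations}\label{app:not}

Assumptions (D1-3) are in force. The constants $0<c,C<+\infty$ do not depend on $n$ or $l$ and may change at each appearance. Let $\|\cdot\|_{p,x}$ be the norm of $\mathbb{L}_p(\kappa(x,y)dy)$.

By \eqref{eq:d2a}, $\int|\nabla^j\kappa(z,y)|dy\leq C$ for $j\leq3$. Thus $x\mapsto\kappa(x,\cdot)$ is Lipschitz in $\mathbb{L}_1$, and for bounded $\phi$ the function $\int\phi(y)\kappa(\cdot,y)dy$ has two bounded continuous derivatives, which may be taken under the integral. Likewise $J$ is bounded and Lipschitz, and $\int\nabla^2\ell\,\kappa\,dy=\nabla^2\lambda-J$. Letting $z\to x$ in (D3) and using Cauchy--Schwarz shows that $J$ is uniformly positive definite. Define
$$
\cK(x,z)=\lambda(z)-\lambda(x)-\int\{\ell(z,y)-\ell(x,y)\}\kappa(x,y)dy\geq0 .
$$
With $v=z-x$, Taylor's formula and \eqref{eq:d2a} give
\begin{align}
\|\ell(z,\cdot)-\ell(x,\cdot)-v^*\nabla\ell(x,\cdot)\|_{2,x}&\leq C|v|^2, &
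\big|\cK(x,z)-\tfrac12|v|^2_{J(x)}\big|&\leq C|v|^3 &&(|v|\leq1),\label{eq:loc}\\
\|\ell(z,\cdot)-\ell(x,\cdot)\|_{4,x}&\leq C(|v|+|v|^2), &
\cK(x,z)&\leq C|v|^2 &&(v\in\R^d).\label{eq:glob}
\end{align}

Let $\cG_s$ be generated by the \emph{whole} path $X$ and the data up to time $s$. For a bounded path $z$, the likelihood ratio $L_{s,t}(z)$ of $z$ against $X$ on $(s,t]$ is given by
\begin{equation}\label{eq:L}
\log L_{s,t}(z)=\int_{(s,t]\times\mathsf{Y}}\{\ell(z_r,y)-\ell(X_r,y)\}\tN(dr,dy)-n\int_s^t\cK(X_r,z_r)dr .
\end{equation}
The relative entropy of the Poisson law driven by $z$, with respect to that driven by $z'$, is $n\int\cK(z_r,z'_r)dr$. So, for $\cG_s$-measurable paths, \eqref{eq:glob} and Pinsker's inequality yield
\begin{gather}
\E[L_{s,t}(z)|\cG_s]=1,\qquad \E[L_{s,t}(z)\log L_{s,t}(z)|\cG_s]\leq Cn\int_s^t|z_r-X_r|^2dr,\label{eq:ent}\\
\E\big[|L_{s,t}(z)-L_{s,t}(z')|\,\big|\,\cG_s\big]\leq2\wedge C\Big(n\int_s^t|z_r-z'_r|^2dr\Big)^{1/2}.\label{eq:pinsker}
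\end{gather}
For grid times $s\leq t$, put $\cE^q_{s,t}=n(Q^q_{s,t}-Q^\qe_{s,t})$ and $G_{s,t}=L_{s,t}(Z)\exp\{-\cE^q_{s,t}\}$. We write $\bE_\nu$ when $Z$ is started at time $s$ from a finite measure $\nu$. By the Markov property,
\begin{equation}\label{eq:rec}
\pi_t^{l,q}(\varphi)=\bE_\nu[G_{s,t}\varphi(Z_t)]/\bE_\nu[G_{s,t}],\qquad\nu=\pi_s^{l,q}.
\end{equation}

\subsection{Technical Results}

\begin{lem}\label{lem:quad}
There exist $\delta_0\in(0,1]$ and $C<+\infty$ such that if $n\Delta^2\leq\delta_0$ then, for $q\in\{\qt,\qs,\qe\}$ and any starting point,
$$
\bE[\exp\{4|\cE^q_{s,t}|\}]\leq e^{Cn\Delta(t-s)},\qquad \bE[\exp\{|\cE^\qs_{0,T}|\}]\leq e^{Cn\Delta^2}.
$$
\end{lem}

\begin{proof}
On a step from $z$ to $z'$ each of these rules has error at most $C\Delta|z'-z|^2$. Simpson's rule also has error at most $C\Delta|z'-z|^4$. The squared $k$-th increment of $Z$ is at most $C\Delta\chi_k$, where the variables $\chi_k=1+|W'_{(k+1)\Delta}-W'_{k\Delta}|^2/\Delta$ are i.i.d.~and have an exponential moment. Step $k$ therefore contributes at most $Cn\Delta^2\chi_k$ to $|\cE^q|$, and at most $Cn\Delta^2(\chi_k\wedge\Delta\chi_k^2)$ to $|\cE^\qs|$. Apply $e^x\leq1+xe^x$ to each step and multiply.
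\end{proof}

For matrices $a_1,a_2$ in the range of $a$, Pinsker's inequality gives
\begin{equation}\label{eq:gausstv}
\|\mathcal{N}_d(m_1,ta_1)-\mathcal{N}_d(m_2,ta_2)\|_\tv\leq C\big(t^{-1/2}|m_1-m_2|+|a_1-a_2|\big).
\end{equation}
The next lemma iterates the device of freezing the coefficients just before the final time, which is due to \cite{fp}.

\begin{lem}\label{lem:euler}
Let $t=2^{-j}\in[\Delta,1]$ and $Z_0=z$. Then $\|\mathrm{Law}(Z_t)-\mathcal{N}_d(z,ta(z))\|_\tv\leq C\sqrt t$.
\end{lem}

\begin{proof}
For $\epsilon_i=2^{-i}t\geq\Delta$, let $\zeta_i=Z_{t-\epsilon_i}+\sigma(Z_{t-\epsilon_i})(W'_t-W'_{t-\epsilon_i})$, so that $\zeta_0\sim\mathcal{N}_d(z,ta(z))$. Given $W'$ up to time $t-\epsilon_{i+1}$, the variables $\zeta_i$ and $\zeta_{i+1}$ are Gaussian, with covariances $\epsilon_{i+1}a(Z_{t-\epsilon_i})$ and $\epsilon_{i+1}a(Z_{t-\epsilon_{i+1}})$. By (D1), their conditional means differ by at most $C\epsilon_i$ in $\mathbb{L}_2$, and the two values of $a$ by at most $C\sqrt{\epsilon_i}$. By \eqref{eq:gausstv} their laws are within $C\sqrt{\epsilon_i}$. For $\epsilon_i=\Delta$, the laws of $\zeta_i$ and $Z_t$ are similarly within $C\sqrt\Delta$. Sum over $i$.
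\end{proof}

Now let $s_0<T$ with $\sqrt n(T-s_0)$ bounded. We call an auxiliary random path $z$ on $[s_0,T]$ \emph{local} if its law $\bP$ is $\cG_{s_0}$-measurable and $n^{1/4}\sup_{[s_0,T]}|z-X|$ is tight under the joint law of $(X,\mathsf{N},z)$. Put
$$
\overline L(z)=\exp\Big\{\int_{s_0}^T(z_s-X_s)^*dS_s-\frac n2\int_{s_0}^T|z_s-X_s|^2_{J(X_T)}ds\Big\}.
$$

\begin{lem}\label{lem:lan}
If $z$ is local and $\bE[\overline L(z)^2]=\Op(1)$, then $\bE|L_{s_0,T}(z)-\overline L(z)|=\op(1)$ and $1/\bE[\overline L(z)]=\Op(1)$.
\end{lem}

\begin{proof}
Write $L$ and $\overline L$ for short. Condition on $\cG_{s_0}$ and $z$, on the event $\sup|z-X|\leq Mn^{-1/4}$. By \eqref{eq:loc} and \eqref{eq:L}, $\log L-\log\overline L$ has variance at most $C_Mn^{-1/2}$, and its mean is bounded by $C_M(n^{-1/4}+\sup_{[s_0,T]}|X-X_T|)$. The mean and variance of $\log\overline L$ are bounded by $C_M$. Hence, under the joint law, $\log\overline L$ is tight and $L-\overline L\to0$ in probability. By tightness, $\bP(\overline L\geq e^{-M'})\geq1/2$ with high probability for large $M'$, which is the second claim.

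By \eqref{eq:ent}, for $M'>1$, $\E\bE[L\I_{\{L>M'\}}]\leq\E\bP(\sup|z-X|>Mn^{-1/4})+C_M/\log M'$. The first claim now follows from
$$
\bE|L-\overline L|\leq\bE[|L-\overline L|\wedge M']+\bE[L\I_{\{L>M'\}}]+\bE[\overline L^2]/M',
$$
on letting $n$, then $M'$, then $M$ tend to infinity.
\end{proof}

\subsection{Concentration of the Discretized Filter}\label{app:conc}

In this subsection $q\in\{\qt,\qs,\qe\}$ and $n\Delta^2\leq\delta_0$. Let $h\geq\Delta$ be a power of $1/2$ with $\underline\delta\leq nh^2\leq4$, where $\underline\delta>0$ is fixed and may enter the constants. Let $t\leq T$ be a multiple of $h$. We count time backwards: $t_i=t-ih$ for $0\leq i\leq t/h$, and block $i\geq1$ is $[t_i,t_{i-1}]$. Define
$$
w_i=1+h^{-1}\sup_{s\in[t_i,t_{i-1}]}|X_s-X_{t_i}|^2,\qquad
\Omega_A=\Big\{\sum_{i=1}^jw_i\leq Aj\ \text{ for all }j\Big\},
$$
and let $\mathsf{B}_j(R)$ be the closed ball with centre $X_{t_j}$ and radius $R\sqrt h$. Given $X$ up to time $t_i$, every moment of $w_i$ is bounded by a constant. After subtracting these conditional means, the sum over $i\leq j$ has fourth moment at most $Cj^2$, by Burkholder's inequality. A union bound then gives $\PP(\Omega_A^c)\leq CA^{-4}$.

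\begin{lem}\label{lem:den}
For $A\geq1$ there is a $C_A<+\infty$ such that for any $R\in[1,h^{-1/2}]$, any $j\geq1$ and any $\cG_{t_j}$-measurable probability $\nu$ on $\mathsf{B}_j(R)$
$$
\PP\Big(\Omega_A\cap\big\{\bE_\nu[G_{t_j,t}]<e^{-C_A(j+R^2)}\big\}\Big)\leq C_A(j+R^2)^{-2}.
$$
\end{lem}

\begin{proof}
Work conditionally on $\cG_{t_j}$, on $\Omega_A$. Let $\bP'$ be the law of the Euler scheme started from $\nu$, with the extra drift $(X_{t_i}-Z_{t_i})/h$ throughout block $i$. Under $\bP'$, on that block,
$$
Z_s=Z_{t_i}+h^{-1}(s-t_i)(X_{t_i}-Z_{t_i})+\zeta_s,\qquad\bE'\sup_s|\zeta_s|^2\leq Ch .
$$
In particular $\bE'|Z_{t_{i-1}}-X_{t_{i-1}}|^2\leq Chw_i$. Let $v_i=w_i+w_{i+1}$ for $i<j$ and $v_j=w_j+R^2$. It follows that on block $i$ we have $\bE'|Z_s-X_s|^2\leq Chv_i$, and that each Euler increment has second moment at most $C\Delta v_i$. Note that $\sum_{i\leq j}v_i\leq2Aj+R^2$, so that $hv_i\leq2AT+1$.

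Block $i$ contributes at most $Ch\cdot h^{-2}\cdot hv_i$ to the relative entropy $\mathrm{KL}(\bP'|\bP_\nu)$. It contributes at most $Cnh^2v_i$ to $n\int\bE'\cK(X_s,Z_s)ds$, by \eqref{eq:glob}, and at most $Cnh\Delta v_i$ to $\bE'|\cE^q_{t_j,t}|$. By Jensen's inequality and \eqref{eq:L},
$$
\log\bE_\nu[G_{t_j,t}]\geq\bE'[\log G_{t_j,t}]-\mathrm{KL}(\bP'|\bP_\nu)\geq\mathsf{M}-C\sum_{i\leq j}v_i,
$$
where $\mathsf{M}=\int_{(t_j,t]\times\mathsf{Y}}f\,d\tN$ and $f(s,y)=\bE'[\ell(Z_s,y)-\ell(X_s,y)]$. The function $f$ is $\cG_{t_j}$-measurable, and \eqref{eq:glob} gives $\|f(s,\cdot)\|_{4,X_s}\leq C_A\sqrt{hv_i}$ on block $i$. Thus
$$
\E[\mathsf{M}^4|\cG_{t_j}]=3\Big(n\int\|f(s,\cdot)\|_{2,X_s}^2ds\Big)^2+n\int\|f(s,\cdot)\|_{4,X_s}^4ds\leq C_A(j+R^2)^2 .
$$
Markov's inequality, applied to the event $|\mathsf{M}|>j+R^2$, concludes the proof.
\end{proof}

For the upper bound we sum square roots over a partition, as in the approach to posterior consistency of \cite{walker}. Partition $\R^d$ into cubes $\mathsf{C}(m)$ of side $\sqrt h$ with centres $m\in\sqrt h\mathbb{Z}^d$.

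\begin{lem}\label{lem:num}
For any $i\geq1$, any $m,m'$ and any $\cG_{t_i}$-measurable finite measure $\mu$ on $\mathsf{C}(m)$
$$
\E\Big[\bE_\mu\big[G_{t_i,t_{i-1}}\I_{\mathsf{C}(m')}(Z_{t_{i-1}})\big]^{1/2}\Big|\cG_{t_i}\Big]
\leq C\mu(1)^{1/2}\exp\Big\{w_i-c\,\frac{\varrho(m,X_{t_i})^2+|m-m'|^2}{h}\Big\}.
$$
\end{lem}

\begin{proof}
Let $\varrho=\varrho(m,X_{t_i})$, $\phi=\mathrm{sign}\{\kappa(m,\cdot)-\kappa(X_{t_i},\cdot)\}$ and $\Psi=\exp\{\vartheta\sum_{s_k\in(t_i,t_{i-1}]}\phi(y_k)\}$, with $\vartheta\in[0,1]$. Write $\E^z$ for the expectation over Poisson data driven by the path $z$. By Cauchy--Schwarz and a change of measure, the square of the left side is at most
\begin{equation}\label{eq:cs}
\bE_\mu\Big[\exp\{|\cE^q_{t_i,t_{i-1}}|\}\,\I_{\mathsf{C}(m')}(Z_{t_{i-1}})\,\E^X[\Psi]\,\E^Z[\Psi^{-1}]\Big].
\end{equation}
Let $O=\sup_{s\in[t_i,t_{i-1}]}|Z_s-Z_{t_i}|$. By (D3) and the Lipschitz property of $\kappa$ in $\mathbb{L}_1$, on the block
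$$
\int\phi(y)\{\kappa(Z_s,y)-\kappa(X_s,y)\}dy\geq c\varrho-C(\sqrt{hw_i}+O).
$$
Use the exponential formula for Poisson measures, $|e^{\pm\vartheta\phi}-1\mp\vartheta\phi|\leq\vartheta^2$, and then $\underline\delta\leq nh^2\leq4$ with Young's inequality. For any $\epsilon>0$ this gives
$$
\log\big(\E^X[\Psi]\,\E^Z[\Psi^{-1}]\big)\leq nh\big\{-c\vartheta\varrho+C\vartheta(\sqrt{hw_i}+O)+C\vartheta^2\big\}
\leq\frac{-c\vartheta\varrho+C_\epsilon\vartheta^2+\epsilon O^2}{h}+w_i .
$$
As $b$ and $\sigma$ are bounded, we can fix $\epsilon$ so that $\bE[e^{4\epsilon O^2/h}]\leq C$ from every starting point. Take $\vartheta$ to be a small multiple of $\varrho$, so that the last bound is at most $(-c\varrho^2+\epsilon O^2)/h+w_i$. On the event in \eqref{eq:cs} we have $|m-m'|^2\leq2O^2+2dh$, so its indicator is at most $C\exp\{\epsilon(O^2-|m-m'|^2/2)/h\}$. Finally $\bE_\mu[\exp\{|\cE^q_{t_i,t_{i-1}}|+2\epsilon O^2/h\}]\leq C\mu(1)$, by Cauchy--Schwarz and Lemma \ref{lem:quad}.
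\end{proof}

\begin{prop}\label{prop:conc}
There is a $c_0>0$ such that $V_t(z)=\exp\{c_0\varrho(z,X_t)^2/h\}$ satisfies
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_t\PP\big(\pi_t^{l,q}(V_t)>M\big)=0,
$$
where the supremum is over the multiples of $h$ in $[0,T]$.
\end{prop}

\begin{proof}
Fix $A\geq1$ and $R\geq\sqrt d$, and take $n$ so large that $R\sqrt h\leq1$. Split the paths $Z$ according to the smallest $j$ for which $Z_{t_j}\in\mathsf{B}_j(R)$. Such a $j$ exists because $Z_0=X_0$. Let $\nu_j$ be $\pi^{l,q}_{t_j}$ conditioned on $\mathsf{B}_j(R)$. In \eqref{eq:rec} with $s=t_j$, we may restrict the denominator to $\mathsf{B}_j(R)$ to obtain
$$
\pi_t^{l,q}(V_t)\leq e^{c_0R^2}+\sum_{j\geq1}\frac{N_j}{D_j},\qquad
N_j=\bE_{\nu_j}\Big[G_{t_j,t}V_t(Z_t)\prod_{i=0}^{j-1}\I_{\mathsf{B}_i(R)^c}(Z_{t_i})\Big],\qquad D_j=\bE_{\nu_j}[G_{t_j,t}].
$$
Split $N_j$ further according to the cubes $\mathsf{C}(m_i)\ni Z_{t_i}$, $0\leq i\leq j$. There are at most $CR^d$ choices of $m_j$, and for $i<j$ only centres with $\varrho(m_i,X_{t_i})\geq R\sqrt h/2$ occur. By subadditivity of the square root and $j$ applications of Lemma \ref{lem:num},
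$$
\E[N_j^{1/2}|X]\leq\sum_{m_0,\dots,m_j}\ \sup_{\mathsf{C}(m_0)}V_t^{1/2}\ \prod_{i=1}^jC\exp\Big\{w_i-c\,\frac{\varrho(m_i,X_{t_i})^2+|m_i-m_{i-1}|^2}{h}\Big\}.
$$
For $z\in\mathsf{C}(m_0)$ we have $\varrho(z,X_t)^2\leq C\{\varrho(m_1,X_{t_1})^2+|m_1-m_0|^2+hw_1\}$. So for a small $c_0$, independent of $A$ and $R$, the supremum is absorbed by the factor $i=1$, at the price of halving $c$ and doubling $w_1$. Summing over $m_0,m_1,\dots$ in turn, we find that on $\Omega_A$
$$
\E[N_j^{1/2}|X]\leq R^dC^je^{2Aj-cR^2(j-1)}.
$$
By Lemma \ref{lem:den}, on $\Omega_A$ and outside an event of probability at most $C_AR^{-2}$, we have $D_j\geq e^{-C_A(j+R^2)}$ for every $j$. In that case
$$
\Big(\sum_{j\geq1}N_j/D_j\Big)^{1/2}\leq\sum_{j\geq1}N_j^{1/2}e^{C_A(j+R^2)/2}.
$$
If $R$ is large enough in terms of $A$, the expectation of the right side on $\Omega_A$ is bounded by a convergent geometric series that does not depend on $n$ or $t$. Choose $A$, then $R$, then $M$ large.
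\end{proof}

\subsection{Proofs of Theorems \ref{thm:filter} and \ref{thm:rect}}

Below, $a$, $J$ and $P$ are evaluated at $X_T$. Choose a matrix $\Gamma$ with $\Gamma\Gamma^*=a$ and $\Gamma^*J\Gamma=\omega^2$, where $\omega=\mathrm{diag}(\omega_1,\dots,\omega_d)$ is positive. The matrices $\Gamma^{\pm1}$ and $\omega^{\pm1}$ are bounded by constants, and
\begin{equation}\label{eq:diag}
P=\Gamma\omega^{-1}\Gamma^*,\qquad e^{rPJ}P=\Gamma e^{r\omega}\omega^{-1}\Gamma^* .
\end{equation}
In the time variable $r=\sqrt n(s-T)\leq0$, put $\xi_r=n^{1/4}(X_s-X_T)$ and $d\mathcal{Y}_r=\Gamma^*\{J\xi_rdr+n^{-1/4}dS_s\}$. Then \eqref{eq:centre} reads
\begin{equation}\label{eq:centre2}
n^{1/4}\Gamma^{-1}(\widehat X_T-X_T)=\int_{-\sqrt nT}^0\omega^{-1}e^{r\omega}d\mathcal{Y}_r .
\end{equation}
We have $\E|\xi_r|\leq C(1+|r|)$. Given $X$, the process $n^{-1/4}S$ has independent centred increments with covariance $J(X_s)dr$. Consequently, for any $X$-measurable kernel $k$ and constant $\epsilon>0$,
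\begin{equation}\label{eq:kernel}
|k(r)|\leq\epsilon e^{-c|r|}\ \text{ for all }r\quad\Longrightarrow\quad\E\Big|\int k(r)d\mathcal{Y}_r\Big|\leq C\epsilon .
\end{equation}
In particular $\widehat X_T-X_T=\Op(n^{-1/4})$.

\begin{proof}[Proof of Theorem \ref{thm:filter}]
In Steps 1-3 we suppose that $n\Delta^2\to0$ and prove that $\|\pi_T^{l,q}-\pi_T^{\mathrm G}\|_\tv=\op(1)$. Let $h$ be the power of $1/2$ in $[n^{-1/2},2n^{-1/2})$ and use the notation of Section \ref{app:conc} with $t=T$. Fix $K\in\mathbb{N}$ and put $s_0=T-Kh$ and $\nu=\pi^{l,q}_{s_0}$. We call a quantity \emph{negligible} if it tends to zero in probability when first $n\to\infty$ and then $K\to\infty$.

\emph{Step 1: truncation.} By \eqref{eq:ent} and Lemma \ref{lem:quad},
$$
\E\Big[\bE_\nu\big[G_{s_0,T}\I_{\mathsf{B}_K(K)^c}(Z_{s_0})\big]\Big|\cG_{s_0}\Big]\leq C^Ke^{-c_0K^2}\nu(V_{s_0}).
$$
Also $\nu(\mathsf{B}_K(\sqrt K))\geq1-e^{-c_0K}\nu(V_{s_0})$. By Lemma \ref{lem:den} with $j=R^2=K$, we have $\bE_\nu[G_{s_0,T}]\geq\nu(\mathsf{B}_K(\sqrt K))e^{-2C_AK}$ outside an event of probability at most $CA^{-4}+C_AK^{-2}$. By Proposition \ref{prop:conc}, $\nu(V_{s_0})$ is tight, uniformly in $K$. Hence the change in \eqref{eq:rec} caused by conditioning $\nu$ on $\mathsf{B}_K(K)$ is negligible in total variation. In Steps 2 and 3, $Z_{s_0}$ has this conditioned law.

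\emph{Step 2: linearization, for fixed $K$.} Let $Z^0_s=Z_{s_0}+\sigma(X_T)(W'_s-W'_{s_0})$. Both $Z$ and $Z^0$ are local. By (D1) and Doob's inequality, their maximal difference at the grid points is $\Op(h)$. As $\Delta/h\to0$, Brownian scaling shows that the interpolation error of $Z^0$ is $\op(\sqrt h)$. Thus $\sup|Z-Z^0|=\op(n^{-1/4})$ under the joint law.

Let $s_1=T-\eta h$, with $\eta$ a fixed power of $1/2$. For $|\varphi|\leq1$,
\begin{align*}
\big|\bE[G_{s_0,T}\varphi(Z_T)]-\bE[L_{s_0,T}(Z^0)\varphi(Z^0_T)]\big|
\leq\ &\bE\big[L_{s_0,T}(Z)|e^{-\cE^q_{s_0,T}}-1|\big]+2\bE[L_{s_0,s_1}(Z^0)\Upsilon]\\
&+\bE|L_{s_0,T}(Z)-L_{s_0,s_1}(Z^0)|\\
&+\bE|L_{s_0,T}(Z^0)-L_{s_0,s_1}(Z^0)| .
\end{align*}
Here $\Upsilon\leq1$ is the total variation distance between the laws of $Z_T$ and $Z^0_T$, given $Z_{s_0}$ and $W'$ up to time $s_1$. By Lemma \ref{lem:euler} and \eqref{eq:gausstv},
$$
\Upsilon\leq C\big\{\sqrt h+(\eta h)^{-1/2}|Z_{s_1}-Z^0_{s_1}|+|Z_{s_1}-X_T|\big\}=\op(1).
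$$
By \eqref{eq:ent} and Lemma \ref{lem:quad}, in which $n\Delta h\to0$, the first two terms have means that tend to zero. For the other two, observe that $L_{s_0,s_1}(Z^0)=L_{s_0,T}(z')$, where $z'$ equals $Z^0$ up to time $s_1$ and equals $X$ afterwards. By \eqref{eq:pinsker}, their means tend to zero when $n\to\infty$ and then $\eta\to0$. So the left side is $\op(1)$, uniformly in $\varphi$.

Next, drop the quadratic term in $\overline L(Z^0)$ and integrate by parts in $W'$. This gives
$$
\log\bE[\overline L(Z^0)^2]\leq2K\sqrt h|S_T-S_{s_0}|+2\Big|\int_{s_0}^T(X_s-X_{s_0})^*dS_s\Big|+C\int_{s_0}^T|S_T-S_s|^2ds=\Op(1).
$$
By Lemma \ref{lem:lan} and Step 1, $\pi_T^{l,q}$ is therefore at a negligible distance from the law of $Z^0_T$ under the normalized weight $\overline L(Z^0)$.

\emph{Step 3: the Gaussian model.} Let $\tau=\sqrt nKh\in[K,2K)$ and $U_r=n^{1/4}\Gamma^{-1}(Z^0_s-X_T)$. This is a standard Brownian motion on $[-\tau,0]$, started from a point $u$ with $|u|\leq C(K+|\xi_{-\tau}|)$. Up to a factor that does not involve $U$, the weight $\overline L(Z^0)$ equals $\exp\{\int_{-\tau}^0U_r^*d\mathcal{Y}_r-\frac12\int_{-\tau}^0|\omega U_r|^2dr\}$. Given $u$, the weighted coordinates of $U$ are independent Gaussian processes. The covariance of the $i$-th is the Green function of $-\partial_r^2+\omega_i^2$, with a Dirichlet condition at $-\tau$ and a Neumann condition at $0$. Hence $U_0^{(i)}$ has variance $\omega_i^{-1}\tanh(\omega_i\tau)$ and mean
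$$
\frac{u^{(i)}}{\cosh(\omega_i\tau)}+\int_{-\tau}^0\frac{\sinh(\omega_i(\tau+r))}{\omega_i\cosh(\omega_i\tau)}d\mathcal{Y}^{(i)}_r .
$$
This kernel, extended by zero to $r<-\tau$, differs from $\omega_i^{-1}e^{\omega_ir}$ by at most $Ce^{-c(\tau+|r|)}$. By \eqref{eq:kernel}, the difference between the mean and \eqref{eq:centre2} is negligible, uniformly in $u$. The variance tends to $\omega_i^{-1}$. By \eqref{eq:diag}, the weighted law of $Z_T^0$ given $u$ is at a negligible distance from $\pi_T^{\mathrm G}$, uniformly in $u$, and hence so is any mixture over $u$. As $\|\pi_T^{l,q}-\pi_T^{\mathrm G}\|_\tv$ does not depend on $K$, it is $\op(1)$.

\emph{Step 4: the exact filter.} For fixed $n$ and fixed data, the weight is a bounded continuous functional of the path. So $\pi_T^{l,\qe}\to\pi_T$ weakly as $l\to\infty$. Total variation is weakly lower semicontinuous, and Fatou's lemma gives
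$$
\E\|\pi_T-\pi_T^{\mathrm G}\|_\tv\leq\liminf_{l\to\infty}\E\|\pi_T^{l,\qe}-\pi_T^{\mathrm G}\|_\tv\leq\sup_{l\geq n}\E\|\pi_T^{l,\qe}-\pi_T^{\mathrm G}\|_\tv .
$$
Steps 1-3 apply to every sequence with $l(n)\geq n$, so the right side tends to zero. This proves the first assertion, and also the sufficiency of $n\Delta^2\to0$.

\emph{Step 5: necessity.} Passing to a subsequence, let $n\Delta^2\to\delta\in(0,\delta_0]$. Take $h=\Delta$, $s_0=T-\Delta$ and $\nu=\pi_{s_0}^{l,q}$. Let $\bP^\sharp$ be the probability proportional to $\exp\{-\cE^q_{s_0,T}\}\bP_\nu$. By Lemma \ref{lem:quad} its density has a bounded second moment. By Proposition \ref{prop:conc} and Cauchy--Schwarz, $Z$ is local under $\bP^\sharp$.

With $\bar s=(s-s_0)/\Delta$, write $Z_s=X_{s_0}+\sqrt\Delta(\zeta_0+\bar s\zeta_1)$ and $\zeta=(\zeta_0,\zeta_1)$. Let $H=\sqrt\Delta\big(\int_{s_0}^TdS_s,\int_{s_0}^T\bar s\,dS_s\big)\in\R^{2d}$. Then
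$$
\overline L(Z)=\exp\Big\{-\int_{s_0}^T(X_s-X_{s_0})^*dS_s\Big\}\exp\{\zeta^*H-\Lambda(\zeta)\},
$$
where the function $\Lambda$ is $X$-measurable and $c|\zeta|^2-Cw_1\leq\Lambda(\zeta)\leq C|\zeta|^2+Cw_1$. So $\sup_\zeta\overline L=\Op(1)$. By Lemma \ref{lem:lan}, $\pi_T^{l,q}$ is within $\op(1)$ of the law of $Z_T$ under the probability proportional to $e^{\zeta^*H-\Lambda(\zeta)}\bP^\sharp$. On $\{|H|\leq1\}$, this probability gives to $\{|\zeta|>M\}$ a mass of at most $\Xi e^{-cM^2}$, where
$$
\Xi=Ce^{Cw_1}\big/\bE^\sharp[e^{-|\zeta|-\Lambda(\zeta)}]
$$
is tight and $\cG_{s_0}$-measurable.

On the other hand, $n^{1/4}(\widehat X_T-X_{s_0})=\Xi'+H'$, where $\Xi'$ is tight and $\cG_{s_0}$-measurable, and
$$
H'=n^{-1/4}\int_{s_0}^Te^{-\sqrt n(T-s)PJ}P\,dS_s .
$$
The law of $(H,H')$ given $\cG_{s_0}$ depends only on $X$. By \eqref{eq:d2a} and Lyapunov's theorem, it converges for almost every $X$ to a centred Gaussian law. This law is non-degenerate, by \eqref{eq:diag} and the linear independence of $1$, $\bar s$ and $\exp\{\sqrt\delta\omega_i\bar s\}$ on $[0,1]$. Its covariance lies in a fixed compact set of positive definite matrices. So for every $M'$, the conditional probability of $\{|H|\leq1,|H'|>M'\}$ has a limit that is at least a constant $p(M')>0$.

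Choose $M_0$ with $\PP(\Xi+|\Xi'|\leq M_0)\geq1/2$ for large $n$, and then $M$ with $M_0e^{-cM^2}\leq1/8$. Let $\mathsf{B}$ be the ball with centre $X_{s_0}$ and radius $M\sqrt{2\Delta}$. Choose $M'$ so that $|\Xi'|\leq M_0$ and $|H'|>M'$ imply $\pi_T^{\mathrm G}(\mathsf{B})\leq1/8$. On an event of probability at least $p(M')/2-o(1)$, we then have $\pi_T^{l,q}(\mathsf{B})\geq7/8-\op(1)$ and, by Step 4, $\pi_T(\mathsf{B})\leq1/8+\op(1)$. Hence $\liminf_n\PP(\|\pi_T^{l,q}-\pi_T\|_\tv>1/2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
Use the variable $u=n^{1/4}(z-X_T)$. By Theorem \ref{thm:filter}, both $\pi_T^{l,\qt}$ and $\pi_T$ are within $\op(1)$ of $\mathcal{N}_d(\mu_n,P)$, where $\mu_n=n^{1/4}(\widehat X_T-X_T)$ is tight. By \eqref{eq:tilt}, $\pi_T^{l,\qr}\propto f_n\pi_T^{l,\qt}$ where, uniformly for bounded $u$,
$$
\log f_n=\tfrac12n\Delta\{\lambda(z)-\lambda(X_T)\}=\tfrac12n^{3/4}\Delta\{\nabla\lambda(X_T)^*u+\mathcal{O}(n^{-1/4})\}.
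$$
Let $\alpha<\infty$, and take $h$ as in Steps 1-3 above. Then $f_n\leq\exp\{Cn^{1/4}\varrho(z,X_T)\}\leq CV_T^{1/2}$, and so for large $n$
$$
\pi_T^{l,\qt}(f_n\I_{\{|u|>M\}})\leq Ce^{-cM^2}\pi_T^{l,\qt}(V_T).
$$
By Proposition \ref{prop:conc} this tail can be neglected for large $M$. It follows that $\pi_T^{l,\qr}$ is within $\op(1)$ of $\mathcal{N}_d(\mu_n,P)$ tilted by $\exp\{\alpha\nabla\lambda(X_T)^*u/2\}$, which is $\mathcal{N}_d(\mu_n+\alpha P\nabla\lambda(X_T)/2,P)$. Two Gaussian laws with covariance $P$, whose means differ by $v$, are at distance $2\Phi(|v|_{P^{-1}}/2)-1$. This gives the stated limit.

Let $\alpha=\infty$ and $\nabla\lambda(X_T)\neq0$. Let $\mathsf{B}'$ be the unit ball centred at $u=(M+2)\nabla\lambda(X_T)/|\nabla\lambda(X_T)|$. Then $1/\pi_T^{l,\qt}(\mathsf{B}')=\Op(1)$ and
$$
\pi_T^{l,\qr}(|u|\leq M)\leq\exp\big\{-\tfrac12n^{3/4}\Delta(|\nabla\lambda(X_T)|-o(1))\big\}\big/\pi_T^{l,\qt}(\mathsf{B}')=\op(1).
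$$
Since $\pi_T(|u|\leq M)$ is close to one with high probability for large $M$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lik}}

\begin{lem}\label{lem:upper}
For all $(n,l)$, $\|\mathbb{Q}^l-\mathbb{Q}\|_\tv\leq C(n\Delta^{3/2}+n^{1/4}\Delta^{1/2})$.
\end{lem}

\begin{proof}
We may suppose that $n\Delta^2$ and $n^2\Delta^3$ are small. Let $\widehat Z$ be the continuous-time Euler scheme. On the $k$-th step $\widehat Z=Z+B$, where $B$ is $\sigma(Z_{k\Delta})$ times a Brownian bridge, and these bridges are independent of each other and of $Z$. Let $\widehat{\mathbb{Q}}$ be the law of data driven by $\widehat Z$.

\emph{From $\mathbb{Q}$ to $\widehat{\mathbb{Q}}$.} We use a generalized coupling, in the sense of \cite{bks}. For $\beta>0$ let
$$
dX^\beta_s=b(X^\beta_s)ds+\sigma(X^\beta_s)dW'_s+\beta e_sds,\qquad e=\widehat Z-X^\beta,\qquad X^\beta_0=x_* .
$$
By It\^o's formula and (D1), $\frac{d}{ds}\bE|e_s|^2\leq(C_0-2\beta)\bE|e_s|^2+C\Delta$. With $\beta=C_0+\sqrt n$ we get $\bE|e_s|^2\leq C\Delta/\sqrt n$. By \eqref{eq:pinsker}, the laws of data driven by $\widehat Z$ and by $X^\beta$ are within $C(\sqrt n\Delta)^{1/2}$.

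Now $X^\beta$ is the strong solution of \eqref{eq:diff} driven by $W'+\int_0^\cdot u_sds$, with $u=\beta\sigma(X^\beta)^{-1}e$. For an adapted $u$, the law of this driving process has relative entropy at most $\frac12\bE\int_0^T|u_s|^2ds$ with respect to Wiener measure; see \cite[Appendix A]{bks}. Here this is at most $C\sqrt n\Delta$. By Pinsker's inequality the laws of $X^\beta$ and $X$ are within $C(\sqrt n\Delta)^{1/2}$. Thus $\|\widehat{\mathbb{Q}}-\mathbb{Q}\|_\tv\leq Cn^{1/4}\Delta^{1/2}$.

\emph{From $\widehat{\mathbb{Q}}$ to $\mathbb{Q}^l$.} Condition on $Z$. In both models the data in different steps are then independent. Condition each bridge on $\sup|B|\leq1$. This costs at most $C\Delta^{-1}e^{-c/\Delta}\leq C\Delta^{1/2}$ in total variation, and leaves $B$ symmetric. On one step, let $\psi_s(y)=\kappa(Z_s+B_s,y)/\kappa(Z_s,y)-1$. By \eqref{eq:d2b},
$$
\|\psi_s\|_{2,Z_s}\leq C|B_s|,\qquad\|\psi_s-B_s^*\nabla\ell(Z_s,\cdot)\|_{2,Z_s}\leq C|B_s|^2 .
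$$
Let $(B',\psi')$ be an independent copy, and let $\bE$ average over the two bridges. By the exponential formula, the $\chi^2$-divergence of the data driven by $Z+B$ from the data driven by $Z$, on this step, equals $\bE[e^\Theta]-1$, where
$$
\Theta=n\int\!\!\int\psi_s(y)\psi'_s(y)\kappa(Z_s,y)dy\,ds .
$$
As $\bE B_s=0$, we have $\bE\Theta=n\int\|\bE\psi_s\|_{2,Z_s}^2ds\leq Cn\Delta^3$. Moreover $|\Theta|\leq Cn\Delta\sup|B|\sup|B'|$, and $\sup|B|^2/\Delta$ has a bounded exponential moment. As $n\Delta^2$ is small,
$$
\bE[e^\Theta]\leq1+\bE\Theta+\bE[\Theta^2e^{|\Theta|}]\leq1+C(n\Delta^3+n^2\Delta^4).
$$
Multiplying over the $T/\Delta$ steps, the total $\chi^2$-divergence is at most $C(n\Delta^2+n^2\Delta^3)$. Total variation is bounded by its square root. Integrating over $Z$ completes the proof.
\end{proof}

\begin{lem}\label{lem:lower}
If $\liminf n^2\Delta^3>0$, then $\liminf\|\mathbb{Q}^l-\mathbb{Q}\|_\tv>0$. If $n^2\Delta^3\to\infty$, then $\|\mathbb{Q}^l-\mathbb{Q}\|_\tv\to1$.
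\end{lem}

\begin{proof}
Let $\phi=\mathrm{sign}\,\partial_1\kappa(x_*,\cdot)$ and $\psi(x)=\int\phi(y)\kappa(x,y)dy$. By (D3), $\nabla\psi(x_*)\neq0$. The polynomial $p(r)=6r^2-6r+1$ is orthogonal to affine functions on $[0,1]$. Let $f_k(s,y)=p(s/\Delta-k)\phi(y)\I_{(k\Delta,(k+1)\Delta]}(s)$ and
$$
\mathcal{U}=\frac{1}{n^2\Delta^2}\sum_k\sum_{i\neq j}f_k(s_i,y_i)f_k(s_j,y_j).
$$
Suppose that the data are driven by a fixed path $x$. Let $m_k$ and $v_k\leq Cn\Delta$ be the integrals of $f_k$ and $f_k^2$ against the intensity. The inner sums are independent, with mean $m_k^2$ and variance $2v_k^2+4v_km_k^2$. So $\mathcal{U}$ has mean and variance
$$
\mathcal{M}(x)=\sum_k\Big(\int_0^1p(r)\psi(x_{(k+r)\Delta})dr\Big)^2,\qquad
\mathrm{Var}(\mathcal{U}|x)\leq\frac{C}{n^2\Delta^3}+\frac{C\mathcal{M}(x)}{n\Delta}.
$$
By orthogonality, $\mathcal{M}(Z)\leq C\sum_k|Z_{(k+1)\Delta}-Z_{k\Delta}|^4$, which tends to zero in $\mathbb{L}_2$. For $x=X$, the $k$-th integral equals $-\int_{k\Delta}^{(k+1)\Delta}\bar p(s/\Delta-k)\,d\psi(X_s)$, where $\bar p(r)=\int_0^rp$ and $\int_0^1\bar p^2=1/210$. Its square has second moment $\mathcal{O}(\Delta^2)$ and, by It\^o's formula, conditional mean $\Delta|\nabla\psi|_a^2(X_{k\Delta})/210+\mathcal{O}(\Delta^{3/2})$ given the past. Hence, in $\mathbb{L}_2$,
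$$
\mathcal{M}(X)\to\mathcal{M}_\infty=\frac1{210}\int_0^T|\nabla\psi(X_s)|^2_{a(X_s)}ds,
$$
and $\mathcal{M}_\infty>0$ almost surely. In both cases of the lemma $n\Delta\to\infty$. If $n^2\Delta^3\to\infty$, then $\mathcal{U}$ tends in probability to $0$ under $\mathbb{Q}^l$ and to $\mathcal{M}_\infty$ under $\PP$, which is the second claim. If $\liminf n^2\Delta^3>0$, then $\mathcal{U}$ has bounded second moments in both models, and by Cauchy--Schwarz
$$
\E[\mathcal{M}_\infty]+o(1)=\mathbb{Q}(\mathcal{U})-\mathbb{Q}^l(\mathcal{U})\leq C\|\mathbb{Q}^l-\mathbb{Q}\|_\tv^{1/2}.
$$
This is the first claim.
\end{proof}

\begin{rem}
This proof uses only that $Z$ is linear on each step and that its increments have eighth moments $\mathcal{O}(\Delta^4)$. The exponent $2/3$ would therefore not improve if the grid values were simulated exactly.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:lik}]
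Let $\E^l$ be the expectation under the joint law of $Z$ and of data driven by $Z$. For a functional $\Theta$ of the path and the data, let $\gamma^l[\Theta]$ be $\gamma_T^{l,\qe}(1)$ with the factor $\Theta$ inserted in the expectation. Thus $\gamma_T^{l,q}(1)=\gamma^l[\exp\{-\cE^q_{0,T}\}]$. Since $\gamma_T(1)$ is the likelihood,
\begin{equation}\label{eq:com}
\E\big[|\gamma^l[\Theta]|/\gamma_T(1)\big]\leq\E^l|\Theta| .
\end{equation}
We have $\E|\mathcal{R}^{l,\qe}-1|=2\|\mathbb{Q}^l-\mathbb{Q}\|_\tv=2-2\E[\mathcal{R}^{l,\qe}\wedge1]$. So Lemmas \ref{lem:upper} and \ref{lem:lower}, the latter applied along subsequences, give 1.~and 2.~for $q=\qe$. By \eqref{eq:com} and Lemma \ref{lem:quad}, $\E|\mathcal{R}^{l,\qs}-\mathcal{R}^{l,\qe}|\leq Cn\Delta^2$, which gives them for $q=\qs$.

For 3., the error of the trapezoidal rule on a step from $z$ to $z'$ is $\frac{\Delta}{12}(z'-z)^*\nabla^2\lambda(z)(z'-z)+\mathcal{O}(\Delta|z'-z|^3)$. Summing over the steps, and using the relation between $Q^\qr$ and $Q^\qt$, we get $\cE^q_{0,T}+\alpha F^q(Z)\to0$ in probability for $q\in\{\qr,\qt\}$. As $n\Delta$, $\lambda$ and $F^q$ are bounded, Lemma \ref{lem:quad} supplies uniform integrability, and
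$$
\bE\big|\exp\{-\cE^q_{0,T}\}-\exp\{\alpha F^q(Z)\}\big|\to0 .
$$
By (D3), countably many of the continuous functionals $x\mapsto\int_0^t\int_D\kappa(x_s,y)dy\,ds$, with $t\leq T$ and $D\subseteq\mathsf{Y}$ Borel, separate continuous paths. They therefore generate the Borel $\sigma$-field. Given $\epsilon>0$, we can thus find a finite vector $\iota$ of them and a bounded Lipschitz $f$ with $\E|e^{\alpha F^q(X)}-f(\iota(X))|\leq\epsilon$. Let $\hat f$ be $f$ evaluated at the corresponding counts $\mathsf{N}((0,t]\times D)/n$. Given the driving path $x$, these have mean $\iota(x)$ and variance $\mathcal{O}(1/n)$. By \eqref{eq:com},
$$
\E|\mathcal{R}^{l,q}-e^{\alpha F^q(X)}|\leq\E^l|e^{-\cE^q_{0,T}}-\hat f|+\sup|f|\;\E|\mathcal{R}^{l,\qe}-1|+\E|\hat f-e^{\alpha F^q(X)}| .
$$
The middle term tends to zero by 1. As $Z$ converges in law to $X$, each of the other two has upper limit at most $\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete.
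\end{proof}

\begin{thebibliography}{99}

\bibitem{ajr} \textsc{Alvarez}, M., \textsc{Jasra}, A. \& \textsc{Ruzayqat}, H. (2023). Unbiased and multilevel methods for a class of diffusions partially observed via marked point processes. arXiv:2311.09875.

\bibitem{bks} \textsc{Butkovsky}, O., \textsc{Kulik}, A. \& \textsc{Scheutzow}, M. (2020). Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.}, \textbf{30}, 1--39.

\bibitem{dmg} \textsc{Del Moral}, P. \& \textsc{Gerber}, M. (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.

\bibitem{fearn} \textsc{Fearnhead}, P., \textsc{Papaspiliopoulos}, O. \& \textsc{Roberts}, G. O. (2008). Particle filters for partially observed diffusions. \emph{J. R. Stat. Soc. Ser. B}, \textbf{70}, 755--777.

\bibitem{fp} \textsc{Fournier}, N. \& \textsc{Printems}, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli}, \textbf{16}, 343--360.

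\bibitem{gcl} \textsc{Genon-Catalot}, V. \& \textsc{Lar\'edo}, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. arXiv:1406.5863.

\bibitem{gon} \textsc{Gon\c{c}alves}, F. B., \textsc{\L{}atuszy\'nski}, K. \& \textsc{Roberts}, G. O. (2020). Exact Bayesian inference for diffusion-driven Cox processes. arXiv:2007.05812.

\bibitem{jin} \textsc{Jin}, R., \textsc{Singh}, S. S. \& \textsc{Chopin}, N. (2022). De-biasing particle filtering for a continuous time hidden Markov model with a Cox process observation model. arXiv:2206.10478.

\bibitem{kmw} \textsc{Konakov}, V., \textsc{Mammen}, E. \& \textsc{Woerner}, J. (2014). Statistical convergence of Markov experiments to diffusion limits. \emph{Bernoulli}, \textbf{20}, 623--644.

\bibitem{picard} \textsc{Picard}, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. \emph{SIAM J. Appl. Math.}, \textbf{46}, 1098--1125.

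\bibitem{reiss} \textsc{Rei\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.}, \textbf{39}, 772--802.

\bibitem{sanz} \textsc{Sanz-Alonso}, D. \& \textsc{Yang}, R. (2021). Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. arXiv:2109.02777.

\bibitem{simpson} \textsc{Simpson}, D., \textsc{Illian}, J. B., \textsc{Lindgren}, F., \textsc{S\o rbye}, S. H. \& \textsc{Rue}, H. (2016). Going off grid: computationally efficient inference for log-Gaussian Cox processes. \emph{Biometrika}, \textbf{103}, 49--70.

\bibitem{waage} \textsc{Waagepetersen}, R. (2004). Convergence of posteriors for discretized log Gaussian Cox processes. \emph{Statist. Probab. Lett.}, \textbf{66}, 229--235.

\bibitem{walker} \textsc{Walker}, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.}, \textbf{32}, 2028--2043.

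\end{thebibliography}

\end{document}
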